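# Radial monotonicity of the value function and optimal strategy in remote estimation: two dimensions versus three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In remote estimation of a scalar autoregressive source with a fixed Kalman-like estimator, even and quasi-convex distortion, and symmetric unimodal noise, the value function and the optimal strategy are even and quasi-convex. It is shown that two is the largest dimension in which this property is guaranteed on lines through the origin. In the plane, it holds for every system matrix and every even and quasi-convex distortion, provided the noise is Gaussian or, more generally, a linear image of independent symmetric unimodal variables. The normalized value function is then also quasi-convex up to a factor of two, which is sharp. The proof represents value functions through the dimensions of subspace-valued maps. Two Gaussian counterexamples are given in dimension three. The first is time-invariant, has quasi-convex distortion, and its optimal no-transmission set has arbitrarily many components. The second is time-varying, has quadratic distortion, and its optimal no-transmission set is not star-shaped.

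## I. Introduction

### A. Motivation

Chakravorty and Mahajan [1] give conditions under which the value function and the optimal strategy of a scalar Markov decision process are even and quasi-convex. Their main application is power allocation in remote estimation, where the result recovers the threshold structure found in [2], [3]. They close by proposing an extension to higher dimensions. Their proof folds the real line onto a totally ordered half-line, a step that has no evident counterpart for vector states.

Existing results on the shape of the optimal strategy for vector sources rely on special structure. Scaled orthogonal dynamics with isotropic noise are treated in [3]. Coordinatewise monotonicity is studied in [4] under a diagonalizability assumption. For continuous-time integrators with quadratic cost, the optimal triggering boundary is an ellipsoid [5], [6].

For general Gaussian systems, the value of information is known to be even [7]. Thelander Andrén et al. [6] find numerically, in continuous time, that the no-transmission set of a second-order system can be non-convex. They ask whether it is always star-shaped. To our knowledge, monotonicity along rays has not been established for a general system matrix in any dimension greater than one.

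In this paper, we show that the conclusion of [1] for remote estimation holds on every line through the origin in the plane, with no relation required between the dynamics, the noise and the distortion. We also show that it fails in every higher dimension.

### B. Model and problem formulation

We use the model of [1, Sec. VI] with a vector state, and we allow time-varying data. As in [1], the estimator is fixed and only the transmission strategy is optimized. Throughout, "increasing" and "decreasing" are meant in the weak sense.

At time $t\in\{1,\dots,T\}$, the sensor observes the error $E_t\in\mathbb R^n$ and chooses a power $U_t$ in a compact set $\mathbb U\subset\mathbb R$. The packet is received with probability $q(U_t)$, where $q$ is continuous and increasing. The error evolves as

$$
E_{t+1}=\begin{cases}W_t,&\text{if the packet is received,}\\ A_tE_t+W_t,&\text{otherwise,}\end{cases}
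$$

where the noise vectors $W_t$ are independent. The per-step cost is $\lambda_t(u)+(1-q(u))d_t(e)$, where $\lambda_t\ge0$ is continuous.

Define the increasing concave function

$$
\phi_t(h)=\min_{u\in\mathbb U}\{\lambda_t(u)+(1-q(u))h\}.\tag{1}
$$

With $V_{T+1}=0$, the dynamic program is

$$
H_t(e)=d_t(e)+\mathbb E V_{t+1}(A_te+W_t)-\mathbb E V_{t+1}(W_t),\tag{2}
$$

$$
V_t(e)=\mathbb E V_{t+1}(W_t)+\phi_t(H_t(e)).\tag{3}
$$

We assume that these expectations are finite. This holds, for instance, when the $d_t$ grow at most polynomially and the noise has all moments.

The optimal action $g_t^*(e)$ is taken to be the largest minimizer in (1) at $h=H_t(e)$. If $u>u'$, the cost of $u$ minus the cost of $u'$ in (1) is decreasing in $h$. Hence $g_t^*(e)$ is an increasing function of $H_t(e)$.

We say that the channel is *ideal* if $\mathbb U=\{0,1\}$, $q(u)=u$, and $\lambda_t(u)=\lambda_tu$ for a price $\lambda_t>0$. The optimal *silence set* is then $S_t=\{e:H_t(e)<\lambda_t\}$.

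### C. Main result

**Definition 1.** A function $f:\mathbb R^n\to\mathbb R$ is *radially monotone* if it is even and $f(\theta x)\le f(x)$ for all $x$ and all $\theta\in[0,1]$. Equivalently, $f$ is even and quasi-convex on every line through the origin.

Consider the following conditions, for every $t$.

- **(C1)** $d_t:\mathbb R^n\to[0,\infty)$ is even, has closed convex sublevel sets, and satisfies $d_t(0)=0$.
- **(C2)** $W_t$ is a finite sum $\sum_j\xi_jb_j$, where the $b_j$ are fixed vectors and the $\xi_j$ are independent real random variables with even unimodal densities.

For $n=1$, these are the assumptions on the distortion and the noise in [1]. Every centered Gaussian vector satisfies (C2).

**Theorem 1.** *Let $n=2$ and assume (C1) and (C2). For arbitrary matrices $A_t$, each of the functions $f=H_t$ and $f=V_t-V_t(0)$ is even and non-negative, and satisfies*

$$
f(z)\le f(x)+f(y)\quad\text{for all } x,y\in\mathbb R^2 \text{ and } z\in[x,y].\tag{4}
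$$

*Consequently, $V_t$, $H_t$ and $g_t^*$ are radially monotone. For an ideal channel, $S_t$ is symmetric and star-shaped about the origin.*

Inequality (4) gives $f(z)\le2\max\{f(x),f(y)\}$. We show in Sec. III-C that the constant $2$ cannot be reduced, even for a time-invariant model with Gaussian noise and quadratic distortion.

**Theorem 2.** *For every $n\ge3$ and $m\ge1$, there is a time-invariant model with $T=6$, an ideal channel, a diagonal matrix $A$, standard Gaussian noise, and a bounded distortion satisfying (C1), such that $S_1$ has at least $m$ connected components and $g_1^*$ switches at least $2m$ times along one ray.*

**Theorem 3.** *For every $n\ge3$, there is a model with $T=4$, an ideal channel, $A_t=I$, nondegenerate Gaussian noise, and positive definite quadratic distortions, such that $S_1$ is not star-shaped about the origin. Its prices, covariances and distortion weights vary with time. No such model has $T\le3$.*

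The idea behind Theorem 1 is as follows. We seek a class of functions that contains $-d_t$ and is preserved by sums, linear substitutions, averaging over the noise, and increasing convex transformations. Mixtures of indicators of symmetric convex sets, which go back to Anderson and Sherman [8], [9], are preserved by the first three operations. The fourth is the obstacle. We therefore replace an indicator by the dimension of a subspace that depends on the state. The transformation $s\mapsto(s-1)_+$ then becomes intersection with a generic hyperplane. It remains to show that averaging still preserves the class, and this is where the plane is used.

Sections II and III carry out this argument. Section IV treats discounting, and Sec. V gives the examples.

## II. Subspace fields and their averages

### A. Admissible fields

**Definition 2 (Admissible field).** Let $L$ be a finite-dimensional real vector space, and let $Z$ assign a subspace $Z(x)\subseteq L$ to each $x\in\mathbb R^2$. For $v\in L$, write

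$$
K_v=\{x:v\in Z(x)\}.
$$

The field $Z$ is *admissible* if it takes finitely many values and every nonempty $K_v$ is a closed, convex, symmetric neighborhood of the origin.

For an admissible field, there are finitely many distinct sets $K_v$. Moreover, for $z\in[x,y]$,

$$
Z(-x)=Z(x)\subseteq Z(0),\qquad Z(x)\cap Z(y)\subseteq Z(z).\tag{5}
$$

For $C\subseteq\mathbb R^2$, write $Z[C]=\sum_{x\in C}Z(x)$, with $Z[\emptyset]=\{0\}$.

As an example, take three symmetric strips and let $N(x)$ count those containing $x$. Let $Z(x)$ consist of the vectors $v\in\mathbb R^3$ such that $\sum_i v_i=0$ and $v_i=0$ whenever $x$ lies outside strip $i$. Then $\dim Z=(N-1)_+$. For congruent strips at equal angles, this is a two-level function on a six-pointed star. A function of this kind is the classical example of a monotone unimodal density outside Sherman's class [10], [11].

### B. An extension property in the plane

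**Lemma 1.** *Let $Z$ be admissible and let $C\subset\mathbb R^2$ be nonempty, compact and convex. Suppose that $\ell:\bigcup_{x\in C}Z(x)\to\mathbb R$ is linear on $Z(x)$ for each $x\in C$. Then $\ell$ extends to a linear functional on $L$.*

*Proof.* A real subspace that is contained in a finite union of subspaces is contained in one of them. So a function that is linear on each member of such a union is linear on every subspace of the union. Call such a function *compatible*.

Let $\rho(x)=\operatorname{dist}(x,C)^2+\eta|x|^2$ with $\eta>0$. This function is strictly convex and coercive. For $v\in Z(0)$, let $p(v)$ be its unique minimizer on $K_v$. Define

$$
D_r=\bigcup_{\rho(x)\le r}Z(x)=\{v\in Z(0):\rho(p(v))\le r\}.
$$

Put $r_0=\max_C\rho$. The finitely many sets $K_v$ that miss $C$ lie at positive distance from it. Thus, for small $\eta$, the set $D_{r_0}$ is exactly the domain of $\ell$. As $r$ increases, $D_r$ changes finitely many times and ends at $Z(0)$. It suffices to extend $\ell$ compatibly across each change.

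Suppose a change occurs at $r>r_0$, and that $\ell$ is compatible on $D^-=\{v\in Z(0):\rho(p(v))<r\}$. If $v\in D_r\setminus D^-$, then $p(v)$ is the only point $x$ with $\rho(x)\le r$ and $v\in Z(x)$. The finitely many points $p$ that arise in this way can therefore be treated separately. For each of them, we must extend $\ell$ linearly from $O=Z(p)\cap D^-$ to $Z(p)$.

We claim that $O$ is a union of at most two subspaces. For $v\in O$, the set $K_v$ contains both $p$ and $p(v)\ne p$. The nonempty sets $K_v$ share a neighborhood of the origin. Choose a point $o$ in it that lies on none of the finitely many lines joining $p$ to $p(v)$, $v\in O$.

The line through $p$ and $o$ has two sides. Consider a side that contains some of the points $p(v)$, $v\in O$. Among these points, let $p_*$ minimize the angle between $p(v)-p$ and $o-p$. For small $\varepsilon>0$, the point $y=p+\varepsilon(p_*-p)$ lies in the triangle

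$$
\operatorname{conv}\{p,o,p(v)\}\subseteq K_v
$$

for every $v\in O$ with $p(v)$ on that side. Convexity gives $\rho(y)<r$, so $Z(y)\subseteq D^-$. Hence $O$ is the union of the subspaces $Z(p)\cap Z(y)$ obtained from the two sides, as claimed.

A function that is linear on each of two subspaces extends linearly to their sum, and then to $Z(p)$. This completes the extension step. ∎

**Lemma 2.** *Let $Z$ be admissible. Suppose a line cuts a compact convex set $C$ into closed parts $C^+$ and $C^-$, with $C^0=C^+\cap C^-$. Then*

$$
Z[C^+]\cap Z[C^-]=Z[C^0].
$$

*Proof.* Let $\omega$ be a linear functional that vanishes on $Z[C^0]$. Define $\ell(v)=\omega(v)$ if $K_v$ meets $C^+$, and $\ell(v)=0$ if $K_v$ meets $C^-$. If $K_v$ meets both parts, it meets $C^0$ by convexity, so the two definitions agree.

By Lemma 1, $\ell$ extends linearly. The extension equals $\omega$ on $Z[C^+]$ and vanishes on $Z[C^-]$. Thus every such $\omega$ vanishes on $Z[C^+]\cap Z[C^-]$, which proves one inclusion. The other is immediate. ∎

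### C. Averaging along a segment

Fix $b\ne0$. For $s\ge0$, define

$$
Z^{\ominus s}(x)=Z(x-sb)\cap Z(x+sb),\qquad Z^{\oplus s}(x)=\sum_{|\tau|\le s}Z(x+\tau b).
$$

**Lemma 3.** *If $Z$ is admissible, then $Z^{\ominus s}$ is admissible for all but finitely many $s$, and $Z^{\oplus s}$ is admissible for all $s$.*

*Proof.* Both fields take finitely many values. For $Z^{\ominus s}$, the set attached to $v$ is $(K_v+sb)\cap(K_v-sb)$. It is closed, convex and symmetric. If nonempty, it is a neighborhood of the origin unless $sb\in\partial K_v$. This excludes at most one $s$ for each set $K_v$.

Now let $Y=Z^{\oplus s}$ and $I_x=[x-sb,x+sb]$, and suppose that $K=\{x:v\in Y(x)\}$ is nonempty. The set $K$ is symmetric. Since $v\in Z(0)$, it contains the neighborhood $K_v$ of the origin. For $y$ near $x$, the segment $I_y$ meets only those sets $K_w$ that meet $I_x$. Hence $Y(y)\subseteq Y(x)$, and so $K$ is closed.

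For convexity, let $x,y\in K$ and $z\in[x,y]$. If $y-x$ is not parallel to $b$, cut the parallelogram $\operatorname{conv}(I_x\cup I_y)$ along $I_z$. Lemma 2 gives $v\in Y(z)$.

Otherwise, we may assume that $y-x$ is a non-negative multiple of $b$. Put $p=z-sb$, $C^-=[x-sb,p]$ and $C^+=[p,y+sb]$. Since $I_x\subseteq C^-\cup I_z$, we can write $v=v_1+v_2$ with $v_1\in Z[C^-]$ and $v_2\in Y(z)$. Since $I_y\cup I_z\subseteq C^+$, we also have $v_1=v-v_2\in Z[C^+]$. Lemma 2 gives $v_1\in Z(p)\subseteq Y(z)$, and so $v\in Y(z)$. ∎

The next lemma is a version of the interval decomposition used in zigzag persistence [12]. We give a direct proof.

**Lemma 4.** *Let $Z$ be admissible and let $I$ be a segment. There are finitely many closed intervals $J\subseteq I$ and linearly independent subspaces $B_J\subseteq L$ such that*

$$
Z(x)=\bigoplus_{J\ni x}B_J\quad\text{for all }x\in I.
$$

*Proof.* Identify $I$ with a real interval, and consider the finitely many nonempty intervals of the form $J_v=K_v\cap I$. For such an interval $J$, let $Z_J=\{v:J_v\supseteq J\}$, which is a subspace. Let $Z_J^-$ be the span of the $v\in Z_J$ for which $J_v$ extends beyond $J$ to the left. Define $Z_J^+$ in the same way for the right. Choose a complement $B_J$ of $Z_J^-+Z_J^+$ in $Z_J$.

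Induction from larger to smaller intervals gives $Z_J=\sum_{J'\supseteq J}B_{J'}$. Therefore $Z(x)=\sum_{J\ni x}B_J$.

To prove independence, suppose that $\sum_{J'}v_{J'}=0$ is a nonempty sum of nonzero vectors $v_{J'}\in B_{J'}$. Among its intervals, choose $J$ with the largest left endpoint $s$ and, subject to this, the smallest right endpoint. Let $u$ be the sum of the terms with left endpoint $s$. Then $u\in Z_J$ and $u-v_J\in Z_J^+$.

If there are no other terms, then $u=0$. Otherwise, let $s'<s$ be the largest left endpoint among the other terms. These terms sum to $-u$, so cutting $I$ at $s'$ and applying Lemma 2 gives $u\in Z(s')$. In both cases $u\in Z_J^-$. Thus $v_J\in Z_J^-+Z_J^+$, a contradiction. ∎

**Proposition 1.** *Let $Z$ be admissible and $a>0$. For $0<h<2a$, put $Y_h=(Z^{\ominus h/2})^{\oplus(a-h/2)}$. Then $Y_h$ is admissible for all but finitely many $h$, $\dim Y_h(x)$ is decreasing in $h$, and*

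$$
\int_{-a}^{a}\dim Z(x+\tau b)\,d\tau=\int_0^{2a}\dim Y_h(x)\,dh.\tag{6}
$$

*Proof.* Admissibility follows from Lemma 3. Fix $x$ and apply Lemma 4 to $[x-ab,x+ab]$, measuring lengths in the parameter $\tau$. Then

$$
Y_h(x)=\sum_{-a\le\tau\le a-h}\big(Z(x+\tau b)\cap Z(x+(\tau+h)b)\big)=\bigoplus_{|J|\ge h}B_J.
$$

This subspace decreases with $h$, and both sides of (6) equal $\sum_J|J|\dim B_J$. ∎

## III. Radial monotonicity in the plane

### A. An invariant cone

**Definition 3.** Let $\mathcal D$ be the closure, under uniform convergence on $\mathbb R^2$, of the functions $c+k^{-1}\dim Z$, where $c$ is rational, $k$ is a positive integer, and $Z$ is admissible.

Members of $\mathcal D$ are bounded and Borel measurable. Direct sums of admissible fields are admissible, so $\mathcal D$ is a convex cone that contains all constants. Taking $L=\mathbb R$ shows that it contains the indicator of every closed, convex, symmetric neighborhood of the origin.

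**Proposition 2.** *Let $\psi\in\mathcal D$. Then:*

1. *$\psi(A\,\cdot)\in\mathcal D$ for every $2\times2$ matrix $A$.*
2. *$\Phi\circ\psi\in\mathcal D$ for every increasing convex $\Phi:\mathbb R\to\mathbb R$.*
3. *$\mathbb E\psi(\cdot+W)\in\mathcal D$ for every $W$ satisfying (C2).*
4. *$f=\psi(0)-\psi$ is even and non-negative, and satisfies (4).*

*Proof.* Each assertion is preserved by uniform limits, so let $\psi=c+k^{-1}\dim Z$.

1) The field $x\mapsto Z(Ax)$ is admissible, even when $A$ is singular.

2) The assertion is trivial if $Z\equiv\{0\}$. Otherwise, choose a hyperplane $P\subset L$ that contains none of the finitely many nonzero values of $Z$. The field $Z\cap P$ is admissible and has dimension $(\dim Z-1)_+$. Iterating, $(\dim Z-j)_+\in\mathcal D$ for every positive integer $j$. The same is clear for $j\le0$.

Given a rational $\theta$, replace $Z$ by a direct sum of copies of itself, and $k$ by the corresponding multiple, so that $k(\theta-c)$ is an integer. This shows that $(\psi-\theta)_+\in\mathcal D$. On a bounded interval, $\Phi$ is a uniform limit of functions $c'+\sum_i\alpha_i(\cdot-\theta_i)_+$ with $\alpha_i\ge0$ and $\theta_i$ rational. Hence $\Phi\circ\psi\in\mathcal D$.

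3) The integrand on the right of (6) is monotone in $h$ and bounded by $\dim L$. Its Riemann sums therefore converge uniformly in $x$, and their sample points can avoid the exceptional values of $h$. Thus $\int_{-a}^a\psi(\cdot+\tau b)\,d\tau\in\mathcal D$.

An even unimodal density is an $L^1$ limit of non-negative combinations of indicators of intervals $[-a,a]$. This proves the assertion for $W=\xi b$. For a general $W$, apply it to each independent summand in turn.

4) By (5), $\dim Z$ is even and is largest at the origin. For $z\in[x,y]$,

$$
\begin{aligned}
\dim Z(x)+\dim Z(y)&=\dim\big(Z(x)+Z(y)\big)+\dim\big(Z(x)\cap Z(y)\big)\\
&\le\dim Z(0)+\dim Z(z).
\end{aligned}
$$

Rearranging gives (4). ∎

### B. Proof of Theorem 1

First suppose that each $d_t$ is bounded by an integer $M$ and vanishes near the origin. Then $-d_t\in\mathcal D$, because it is the uniform limit, as $k\to\infty$, of

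$$
-M+\frac1k\sum_{j=0}^{kM-1}\mathbf 1\{d_t\le j/k\}.
$$

We use backward induction, starting from $V_{T+1}=0$. If $-V_{t+1}\in\mathcal D$, then (2) and parts 1 and 3 of Proposition 2 give $-H_t\in\mathcal D$. The map $s\mapsto-\phi_t(-s)$ is increasing and convex, so (3) and part 2 give $-V_t\in\mathcal D$. Since $H_t(0)=0$, part 4 gives evenness, non-negativity and (4) for both $H_t$ and $V_t-V_t(0)$.

For a general distortion, define

$$
d_t^k(x)=\min\Big\{k,\ \min_{|y-x|\le1/k}d_t(y)\Big\}.
$$

Below level $k$, the sublevel sets of $d_t^k$ are those of $d_t$ enlarged by a closed disc. So $d_t^k$ satisfies (C1), is bounded, and vanishes near the origin. Lower semi-continuity gives $d_t^k\uparrow d_t$.

The corresponding value functions $V_t^k$ increase with $k$, because the costs do. Monotone convergence and the continuity of $\phi_t$ then give $H_t^k\to H_t$ and $V_t^k\to V_t$ pointwise, by backward induction. Evenness, non-negativity and (4) pass to the limit.

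Taking $y=0$ in (4) shows that $H_t$ and $V_t$ are radially monotone. So is $g_t^*$, being an increasing function of $H_t$. The assertion about $S_t$ follows. ∎

### C. The factor two is sharp

Take $T=2$, an ideal channel with price $\lambda=1/4$, $d(e)=e_1^2$, $Ae=(e_2,0)$, and standard Gaussian noise. Let $\zeta$ be a standard normal variable and put $\mu=\mathbb E(\lambda-\zeta^2)_+$. Then $0<\mu\le\lambda\,\mathbb P(|\zeta|\le1/2)<\lambda/2$, and

$$
H_1(e)=e_1^2+\mu-\mathbb E\big(\lambda-(e_2+\zeta)^2\big)_+ .
$$

Let $x=(\sqrt\mu,0)$, $y=(0,k^2)$ and $z=(1-1/k)x+y/k$. Then $H_1(x)=\mu$ and $H_1(y)\le\mu$, while $H_1(z)\to2\mu$ as $k\to\infty$. The same holds for $V_1-V_1(0)=\min\{\lambda,H_1\}$.

## IV. Remark on the discounted infinite horizon

Suppose the data are time-invariant and costs are discounted by $\beta\in(0,1)$. The Bellman equation is (2)–(3) with every expectation multiplied by $\beta$.

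**Corollary 1.** *Let $n=2$ and assume (C1) and (C2). Suppose that $d$ is bounded, or that $q(u)=1$ for some $u$. Then the conclusions of Theorem 1 hold for the unique bounded solution of the Bellman equation and the associated stationary strategy.*

*Proof.* Under either assumption, the Bellman operator maps bounded Borel functions to bounded Borel functions and is a $\beta$-contraction. Value iteration from zero therefore converges uniformly. Since $\mathcal D$ is a cone, the proof of Theorem 1 applies to every iterate. Evenness, non-negativity and (4) pass to the limit, and they imply the remaining conclusions. ∎

## V. Two examples in dimension three

Both examples rest on the fact that three strips in a plane can be moved relative to one another without changing the area of any pairwise intersection. A third coordinate allows such a motion while the model stays even. We give the examples for $n=3$. For larger $n$, append decoupled coordinates that carry no distortion. In the second example, do this before the final perturbation.

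### A. A time-invariant example: proof of Theorem 2

For $x\in\mathbb R^2$ and $|s|\le1$, let $N(x,s)$ count how many of the inequalities

$$
|x_1|\le1,\qquad|x_2|\le1,\qquad|x_1+x_2-s|\le1\tag{7}
$$

hold. Any two of these strips meet in a set of area $4$, and all three meet in a set of area $3-s^2$. Since $(N-1)_+=\binom N2-\binom N3$,

$$
\int_{\mathbb R^2}(N(x,s)-1)_+\,dx=9+s^2.\tag{8}
$$

Let $\xi$ be a standard Gaussian vector in $\mathbb R^2$. For $\sigma>0$, put

$$
\kappa=\frac1{2\pi\sigma^2},\qquad G(s)=\mathbb E\big(N(\sigma\xi,s)-1\big)_+ .
$$

By (8), $G(s)\le\kappa(9+s^2)$, and $G(s)/\kappa\to9+s^2$ as $\sigma\to\infty$.

Choose $1=y_0<y_1<\dots<y_{2m}<2$ and put $s_j=y_j/64$. Fix $\sigma$ so large that $10\kappa<1$ and there exist numbers $\theta_i$ with

$$
\kappa(9+s_{2i-1}^2)<\theta_i<G(s_{2i}),\qquad i=1,\dots,m.\tag{9}
$$

The $\theta_i$ increase with $i$. Define $\delta(y)=5-G(0)+\theta_i$ for $y\in(y_{2i-2},y_{2i}]$, and $\delta(y)=6$ for $y>y_{2m}$. The function $\delta$ is increasing and left-continuous, with values in $[4,6]$.

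Write the state as $(z,y)\in\mathbb R^2\times\mathbb R$. For $a\ge12$, take $T=6$, price $\lambda=5$, and

$$
A=\operatorname{diag}(a,a,\tfrac12),\qquad W_t\sim\mathcal N\big(0,\operatorname{diag}(\sigma^2,\sigma^2,a^{-2})\big).
$$

Let $P_1,P_2,P_3$ be the subsets of the box $\{\|z\|_\infty\le3,\ |y|\le1\}$ defined, respectively, by

$$
|z_1|\le1,\qquad|z_2|\le1,\qquad|z_1+z_2-y/2|\le1.
$$

Each $P_i$ contains $\{\|z\|_\infty\le1/4,\ |y|\le1\}$. Hence the sets $\Lambda_i=\{(a^{i+1}z,y):(z,y)\in P_i\}$ satisfy $\Lambda_1\subseteq\Lambda_2\subseteq\Lambda_3$. Define

$$
d(z,y)=\begin{cases}\sum_{i=1}^3\mathbf 1\{(z,y)\notin\Lambda_i\},&|y|\le1,\\[2pt] \delta(|y|),&|y|>1.\end{cases}
$$

Every nonempty sublevel set of $d$ is one of the $\Lambda_i$, a closed symmetric slab, or $\mathbb R^3$. So (C1) holds.

**Claim 1.** *Fix $y\in[0,2)$ and put $s=y/64$. Let $M_a(z,y)=\mathbb E V_2(A(z,y)+W_1)$. Then*

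$$
\lim_{a\to\infty}M_a(0,y)=5-G(s),\qquad\liminf_{a\to\infty}\ \inf_{z\in\mathbb R^2}M_a(z,y)\ge5-\kappa(9+s^2).
$$

The proof is in the Appendix. For $j\ge1$, we have $H_1(z,y_j)=\delta(y_j)+M_a(z,y_j)-M_a(0,0)$. Claim 1 and (9) give

$$
\lim_{a\to\infty}H_1(0,y_{2i})=5+\theta_i-G(s_{2i})<5,
$$

$$
\liminf_{a\to\infty}\ \inf_zH_1(z,y_{2i-1})\ge5+\theta_i-\kappa(9+s_{2i-1}^2)>5.
$$

Thus, for large $a$, silence is strictly optimal at the origin and at each point $(0,y_{2i})$. Transmission is strictly optimal on each entire plane $\{y=y_{2i-1}\}$. These planes separate the $m$ points from one another, and the action switches at least $2m$ times along the positive $y$-axis.

Finally, a diagonal change of coordinates makes the noise standard, leaves $A$ unchanged, and preserves (C1). ∎

### B. A quadratic example: proof of Theorem 3

For an ideal channel, put $f_t=(\lambda_t-H_t)_+$ and $f_{T+1}=0$. Then $V_t+f_t$ is constant, and (2) becomes

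$$
H_t(e)=d_t(e)+\mathbb Ef_{t+1}(W_t)-\mathbb Ef_{t+1}(A_te+W_t).\tag{10}
$$

We first construct a degenerate model. Let $\xi\in\mathbb R^2$ and $\zeta\in\mathbb R$ be independent and standard Gaussian. Take $T=4$, $A_t=I$, and

$$
W_1=(\sigma\xi,0),\qquad W_2=(0,0,\zeta/\varepsilon),\qquad W_3=W_4=0.
$$

The distortions and prices at times $2,3,4$ are as follows. Those at time $1$ are chosen later.

| $t$ | $d_t(e)$ | $\lambda_t$ |
|---|---|---|
| $4$ | $e_2^2+e_3^2$ | $1$ |
| $3$ | $\varepsilon(e_1^2+\varepsilon^2e_3^2)$ | $1+\varepsilon$ |
| $2$ | $\varepsilon(e_1+e_2-e_3)^2$ | $9\varepsilon+\mathbb Ef_3(W_2)$ |

*Step 1: the limit $\varepsilon\to0$.* By (10),

$$
f_3(e)=\big(\varepsilon(1-e_1^2-\varepsilon^2e_3^2)+(1-e_2^2-e_3^2)_+\big)_+ .
$$

The third coordinate of $e+W_2$ has density $\varepsilon\varphi(\varepsilon(y-e_3))$, where $\varphi$ is the standard normal density. Integrating separately over $|y|>1$ and $|y|\le1$ gives

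$$
\varepsilon^{-1}\mathbb Ef_3(e+W_2)\to\chi_1(e_1)+\chi_2(e_2),
$$

where

$$
\chi_1(x)=\mathbb E(1-x^2-\zeta^2)_+,\qquad\chi_2(x)=\varphi(0)\int(1-x^2-y^2)_+\,dy.
$$

Both functions are continuous, positive on $(-1,1)$, and zero elsewhere. The convergence is bounded, because $f_3(e)\le\varepsilon+\mathbf 1\{|e_3|\le1\}$. Hence $f_2/\varepsilon$ converges pointwise and boundedly to

$$
F(e)=\big(9-(e_1+e_2-e_3)^2+\chi_1(e_1)+\chi_2(e_2)\big)_+ .
$$

*Step 2: the limit $\sigma\to\infty$.* Write $e=(z,r)$, $u=9-(z_1+z_2-r)^2$ and $\chi_i=\chi_i(z_i)$. Decompose $F=u_++R_1+R_2+B$, where

$$
R_i=(u+\chi_i)_+-u_+,\qquad B=(u+\chi_1+\chi_2)_+-(u+\chi_1)_+-(u+\chi_2)_++u_+ .
$$

For fixed $r$, these terms behave as follows.

- At $z=\sigma\xi$, the variable $z_1+z_2$ is $\mathcal N(0,2\sigma^2)$. Expanding its density gives $\mathbb Eu_+=c/\sigma+O(\sigma^{-3})$, with $c$ independent of $r$.
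- Each $R_i$ has compact support in $z$. Its integral does not depend on $r$, as the substitution $z\mapsto(z_i,z_1+z_2-r)$ shows.
- The term $B$ is non-negative by convexity, and it vanishes for $z\notin[-1,1]^2$.

Therefore, with $\gamma(r)=\int B\,dz$,

$$
2\pi\sigma^2\big[\mathbb EF(\sigma\xi,r)-\mathbb EF(\sigma\xi,0)\big]\to\gamma(r)-\gamma(0).
$$

For $r\in\{0,1\}$, we have $u\ge0$ on $[-1,1]^2$, so $\gamma(0)=\gamma(1)=0$. For $r=3$ and $z$ near the origin with $z_1+z_2<0$, we have $-\min\{\chi_1,\chi_2\}<u<0$. At such points $B=-u>0$, so $\gamma(3)>0$.

*Step 3: the first stage.* Let $\Delta(r)=\mathbb Ef_2(\sigma\xi,r)-\mathbb Ef_2(\sigma\xi,0)$. By Steps 1 and 2, we can fix $\sigma$ large and then $\varepsilon$ small so that $\Delta(3)>18|\Delta(1)|$. Choose

$$
\lambda_1=\Delta(3)/18,\qquad d_1(e)=2\lambda_1|e|^2.
$$

Then (10) gives

$$
H_1(0,0,1)=2\lambda_1-\Delta(1)>\lambda_1,\qquad H_1(0,0,3)=0<\lambda_1.\tag{11}
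$$

The sensor transmits at $(0,0,1)$ but is silent at $(0,0,3)$.

Now add $\eta|e|^2$ to each distortion, and add $\eta$ times an independent standard Gaussian vector to each $W_t$. Keep the prices fixed. By (10) and dominated convergence, each $f_t$ is bounded and jointly continuous in $(e,\eta)$. So the strict inequalities in (11) persist for small $\eta>0$, which gives a nondegenerate model.

*Step 4: shorter horizons.* Consider any dimension, an ideal channel, Gaussian noise, and convex distortions satisfying (C1). We use Prékopa's theorem that marginals of log-concave functions are log-concave [13]. It implies that $e\mapsto\mathbb Ef(Ae+W)$ is even and log-concave whenever $f$ is bounded, even and log-concave. Such a function decreases along rays from the origin.

This applies to $f_T=(\lambda_T-d_T)_+$. So $\psi(e)=\mathbb Ef_T(A_{T-1}e+W_{T-1})$ is even and log-concave, and $H_{T-1}$ is radially monotone. With $c=\lambda_{T-1}-\psi(0)$,

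$$
f_{T-1}=(c+\psi-d_{T-1})_+=\int_0^\infty\mathbf 1\{d_{T-1}\le s\le c+\psi\}\,ds.
$$

Each integrand is the indicator of a symmetric convex set. A second application of Prékopa's theorem shows that $H_{T-2}$ is radially monotone. Hence $S_1$ is star-shaped whenever $T\le3$. ∎

### C. Some comments on the conditions

Theorem 1 allows time-varying data. Theorems 2 and 3 therefore show that its restriction to the plane is sharp in two separate Gaussian classes: time-invariant models with quasi-convex distortion, and time-varying models with quadratic distortion. We do not know whether a counterexample with $n\ge3$ can be both time-invariant and quadratic.

Condition (C2) allows the noise to be applied one direction at a time. It does not cover every even quasi-concave density on the plane, and we leave that case open.

The question in [6] is posed in continuous time with average cost. Theorem 1 and Corollary 1 answer its discrete-time counterpart for second-order systems, with finite-horizon or discounted cost. We do not treat the continuous-time limit.

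## VI. Conclusion

Under (C1) and (C2), the structure found in [1] for remote estimation extends to every line through the origin in the plane. For an ideal channel, the optimal strategy of a second-order system is thus described by one threshold per direction, and a search over strategies can be restricted accordingly. Full quasi-convexity of the normalized value function is lost, but only by the sharp factor of two.

In dimension three and above, the same conditions place no bound on the number of thresholds along a ray or on the number of components of the silence set.

## Appendix: Proof of Claim 1

Start from $(z,y)$ at time $1$, with no transmission at that time. Let $x=az+\sigma\xi$ be the first two coordinates of $E_2$. Along the path with no transmissions, for $j=0,\dots,4$,

$$
E_{2+j}=\big(a^j(x+\nu_j),\ 2^{-j-1}y+\nu_j'\big).
$$

The Gaussian remainders $\nu_j$ and $\nu_j'$ have standard deviations $O(1/a)$ and do not depend on $z$. Let $D$ be the total distortion on this path at times $2,\dots,6$.

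*Lower bound.* On every sample path, a strategy either transmits at least once or pays $D$. Hence $M_a(z,y)\ge\mathbb E\min\{5,D\}$.

Suppose that $x$ is at distance at least $a^{-1/2}$ from the origin and from the six boundary lines of (7), and that all remainders have norm at most $a^{-3/4}$. This event has probability $1-o(1)$ uniformly in $z$, because $x$ is Gaussian with the fixed covariance $\sigma^2I$. On this event, for large $a$, we have $E_5\notin\Lambda_1$ and $E_6\notin\Lambda_2$, and

$$
\begin{aligned}
d(E_4)&\ge\mathbf 1\{|x_1|>1\},\\
d(E_5)&\ge1+\mathbf 1\{|x_2|>1\},\\
d(E_6)&\ge2+\mathbf 1\{|x_1+x_2-s|>1\}.
\end{aligned}\tag{12}
$$

Thus $D\ge6-N(x,s)$. Since $\min\{5,6-N\}=5-(N-1)_+$, we obtain, uniformly in $z$,

$$
M_a(z,y)\ge5-\mathbb E\big(N(az+\sigma\xi,s)-1\big)_+-o(1).
$$

The density of $x$ is at most $\kappa$, so (8) gives the second assertion. Taking $z=0$ gives $\liminf_{a\to\infty} M_a(0,y)\ge5-G(s)$.

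*Upper bound.* Let $z=0$, so that $x=\sigma\xi$ does not depend on $a$. Use the following strategy: if $N(x,s)\ge2$, never transmit; otherwise, transmit at time $4$ only. With probability $1-o(1)$, the following hold.

- $E_2$ and $E_3$ lie in $\Lambda_1$, so they cause no distortion.
- If $N(x,s)\ge2$, then $\|x\|_\infty\le2+s<3$, and (12) holds with equality. The total cost is $6-N(x,s)$.
- If $N(x,s)\le1$, then the errors at times $5$ and $6$ are $W_4$ and $AW_4+W_5$. Both lie in $\Lambda_1$, so the total cost is $5$.

The total cost is bounded uniformly in $a$. Hence $\limsup_{a\to\infty} M_a(0,y)\le5-G(s)$, which proves the first assertion. ∎
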